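# PAC Learning of Description Logic Concepts Is as Hard as SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded fitting learns description logic concepts with PAC guarantees by calling a SAT solver. We prove that this is unavoidable: each of $\mathcal{EL}$, $\mathcal{ELU}$, $\mathcal{ALC}$, $\mathcal{ALCQI}$ and the class expressions of OWL 2 is efficiently PAC learnable if and only if NP = RP. Hardness holds even if the target is an $\mathcal{EL}$-path, the hypothesis is a Boolean circuit over OWL 2 class expressions, and the learner only has to beat random guessing. Under the randomized exponential time hypothesis, the running time of bounded fitting is optimal up to the constant in the exponent. We further show that $\mathcal{ALC}$ remains NP-hard to learn with membership and equivalence queries, and that a SAT solver does not suffice for learning conjunctive queries or their unions unless the polynomial hierarchy collapses.

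## 1 Introduction

A concept learner receives labeled data examples and returns a description logic (DL) concept that should classify unseen examples correctly. Systems such as DL-Learner [Bühmann et al., 2016] and EvoLearner [Heindorf et al., 2022] search for this concept heuristically. Ten Cate et al. [2023] proposed *bounded fitting*, which uses a SAT solver to find a fitting concept of minimum size and therefore generalizes in the sense of PAC learning [Valiant, 1984]. They also proved that several other natural algorithms do not generalize. Bounded fitting has since been extended to $\mathcal{ALC}$ and $\mathcal{ALCQI}$ [Funk et al., 2025; 2026].

This paper asks whether every learner that generalizes has to solve SAT. If hypotheses must be $\mathcal{EL}$-concepts, the answer is known to be yes, because it is already NP-hard to decide whether any concept fits. That argument is lost once hypotheses may use both conjunction and disjunction, since fitting existence is then decidable in polynomial time. Hardness of finding a *smallest* fitting does not help either, as a PAC learner may return a hypothesis that is larger than the target by an arbitrary polynomial. For expressive DLs, efficient learning has so far been excluded only under cryptographic assumptions.

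Our main result is that a DL with existential or universal restrictions is efficiently PAC learnable if and only if NP = RP. From a propositional formula we construct a distribution of examples such that every concept of moderate size that predicts noticeably better than chance *spells out a satisfying assignment* on a branch of its syntax tree. The target is a plain $\mathcal{EL}$-path. The hypothesis may use inverse roles, counting, nominals, the universal role, and arbitrary Boolean circuits as connectives. The result thus also covers decision trees and other classifiers built on top of concepts.

The same construction determines the running time. Over a fixed signature, bounded fitting learns targets of size $s$ in time $2^{O(s)}$ times a polynomial in the size of the examples. We show that no learner achieves $2^{o(s)}$ unless the randomized exponential time hypothesis fails. Whatever its search strategy, a heuristic system must therefore give up either the PAC guarantee or subexponential worst-case time.

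We then consider stronger learners. Membership queries make $\mathcal{EL}$ efficiently learnable [Funk et al., 2021]. We prove that $\mathcal{ALC}$ remains NP-hard to learn with membership and equivalence queries, already with a single role name. For conjunctive queries, ten Cate et al. [2023] observed that bounded fitting is out of reach of SAT solvers. We prove that this applies to every PAC learner, even one that may return unions of conjunctive queries.

As in the work cited above, the size of a concept is the length of its written form. Our last result explains why this matters: a learner that may share subconcepts across quantifiers is as powerful as one that may return an arbitrary program. For such learners there are known barriers to proving NP-hardness.

The main theorem is proved in the body of the paper. The appendix contains the remaining proofs.

**Related Work.** NP-hardness of learning $\mathcal{EL}$-concepts and conjunctive queries is due to Kietz [1993] and ten Cate et al. [2024], by the method of Pitt and Valiant [1988]. The closest result to ours is Theorem 2 of Funk et al. [2025]. It derives NP = RP from efficient learnability for the quantified fragments of $\mathcal{ALC}$ that lack $\sqcap$ or $\sqcup$, and relies on the security of RSA for those that have both. Cryptographic lower bounds [Kearns and Valiant, 1994; Angluin and Kharitonov, 1995; Cohen, 1996] apply to all hypothesis languages, but their assumptions are not known to follow from NP ≠ RP.

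Smallest fitting modal formulas are NP-hard to compute [Martens and Groote, 2023; Funk et al., 2025] and can be exponentially large [Figueira and Gorín, 2010]. Alekhnovich et al. [2008] proved that DNF is NP-hard to learn properly, and Feldman [2009] extended this to membership queries. From them we take the ideas of amplifying a gap by products, of starting from graph coloring, and of making the target independent of the coloring. Cavalar et al. [2026] obtain quasi-polynomial lower bounds for learning monotone formulas by monotone circuits under the randomized exponential time hypothesis.

## 2 Preliminaries

**Concepts and Examples.** A *database* $\mathcal D$ is a finite set of assertions $A(a)$, $r(a,b)$ and $\top(a)$, where $A$ is a concept name, $r$ a role name, and $a,b$ are individuals. An *example* is a pair $(\mathcal D,a)$ with $a$ occurring in $\mathcal D$. A *role* $R$ is a role name $r$, an inverse $r^-$, or the universal role. Our hypothesis language $\mathcal H$ is given by

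$$C ::= A \mid \{a\} \mid \exists R.\mathsf{Self} \mid (\bowtie k\ R.C) \mid f(C_1,\dots,C_n),$$

where ${\bowtie}\in\{\le,=,\ge\}$ and $f$ is a Boolean circuit with $n\ge0$ inputs. The constructors $\top,\bot,\neg,\sqcap,\sqcup$ are instances of $f$. We write $\exists R.C$ for $(\ge 1\ R.C)$ and $\forall R.C$ for $(\le 0\ R.\neg C)$. Every OWL 2 class expression without data properties translates into $\mathcal H$ with linear overhead.

Following Funk et al. [2025; 2026], we evaluate concepts in the database viewed as an interpretation. A nominal $\{a\}$ is empty if $a$ does not occur in it. For $\mathcal{EL}$-concepts and unions of conjunctive queries, this agrees with certain answers under the empty ontology, so our lower bounds for these languages also hold when ontologies are allowed. A concept *fits* a set of labeled examples if it holds at exactly the positive ones.

The *size* $\|O\|$ of an object $O$ is its length as a word. Concept and role names count as one symbol, and numbers and individual names are written in binary. A *DL* is a sublanguage of $\mathcal H$ obtained by choosing which constructors and kinds of roles are available, with concept names always included. It is *quantified* if it has $\exists r.C$ or $\forall r.C$. For $w\in\{0,1\}^\ell$, the *path concept* of $w$ is

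$$\exists r_{w_1}.\exists r_{w_2}.\cdots\exists r_{w_\ell}.A .$$

**PAC Learning.** A learner receives $\epsilon,\delta\in(0,1)$, a finite signature $\Sigma$, and bounds $s_Q,s_E$. It may draw $\Sigma$-examples of size at most $s_E$ from an unknown distribution, labeled by an unknown target $\Sigma$-concept of size at most $s_Q$. The *error* of a hypothesis is the probability that it mislabels a fresh example.

A language $\mathcal L$ is *efficiently PAC learnable* if some randomized learner, for all targets from $\mathcal L$ and all distributions, returns with probability at least $1-\delta$ an $\mathcal L$-concept of error at most $\epsilon$, in time polynomial in $1/\epsilon$, $1/\delta$, $|\Sigma|$, $s_Q$ and $s_E$. An efficient algorithm in the sense of ten Cate et al. [2023] yields such a learner.

There are at most $(|\Sigma|+O(1))^{s_Q}$ $\Sigma$-concepts of size at most $s_Q$. Returning any of them that fits a sample of size $O((s_Q\log(|\Sigma|+2)+\log(1/\delta))/\epsilon)$ therefore meets the error requirement [Blumer et al., 1987]. We call this the *Occam bound*.

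A *weak learner with budget* $M=M(s_Q,s_E)$ has to handle only path concepts as targets. Within $M$ steps and with probability at least $1/2$, it must return an $\mathcal H$-concept of error at most $1/2-1/M$.

**Queries.** A *membership query* asks for the label of an example of the learner's choice. An *equivalence query* proposes a hypothesis and receives a counterexample unless the hypothesis is equivalent to the target [Angluin, 1988]. A *polynomial time exact learner* deterministically identifies the target up to equivalence using both kinds of queries. Its running time is polynomial in $|\Sigma|$, $s_Q$ and the size of the largest counterexample received.

## 3 Generalization and Satisfiability

We show that learners which generalize can be used as SAT solvers.

**Theorem 1.** *For every quantified DL $\mathcal L$, the following are equivalent:*

1. *NP = RP;*
2. *$\mathcal L$ is efficiently PAC learnable;*
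3. *there is a weak learner with polynomial budget.*

By the sparsification lemma [Impagliazzo et al., 2001], the randomized exponential time hypothesis (rETH) is equivalent to the following statement: for some $\gamma>0$, no bounded-error algorithm decides satisfiability of 3CNF formulas with $m$ clauses in time $O(2^{\gamma m})$.

**Theorem 2.** *Under rETH, there is no weak learner with budget $2^{o(s_Q)}\cdot s_E^{O(1)}$. Consequently, no quantified DL is PAC learnable within this time, even for $\epsilon=\delta=1/4$ and $\Sigma=\{A,r_0,r_1\}$.*

For these parameters, bounded fitting by enumeration takes time $2^{O(s_Q)}\cdot s_E^{O(1)}$. Theorem 2 is thus tight.

Both theorems rest on databases that run randomized tests on the branches of a hypothesis. Fix $g,b\ge1$ and split strings $x\in\{0,1\}^{gb}$ into pieces $x_1,\dots,x_g$ of length $b$. A *test* $\theta$ consists of partial functions $h_i$ from $\{0,1\}^b$ to nonempty finite sets $Z_i$, for $1\le i\le g$, and a set $F\subseteq Z_1\times\dots\times Z_g$. It *accepts* $x$ if $(h_1(x_1),\dots,h_g(x_g))$ is defined and belongs to $F$. Its *width* is $W=\prod_i|Z_i|$.

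The database $\mathcal D_\theta$ has a *junction* for every tuple in $Z_1\times\dots\times Z_i$ with $0\le i<g$, and one further junction, the *exit*. The empty tuple is the *entry*. A *lane spelling* $y\in\{0,1\}^b$ is a directed path of $b$ edges whose $j$-th edge has role name $r_0$ or $r_1$ according to the $j$-th bit of $y$. Its inner individuals are fresh. For each tuple $z$ of length $i-1$ and each $y$ in the domain of $h_i$, we add a lane spelling $y$ from $z$

- to the junction $(z,h_i(y))$, if $i<g$;
- to the exit, if $i=g$ and $(z,h_g(y))\in F$.

There are at most $gbW2^b$ edges. For tests $\theta_1,\dots,\theta_T$, their *chain* is obtained from disjoint copies of the $\mathcal D_{\theta_t}$ by identifying each exit with the next entry. The first entry is the *source* and the last exit is the *sink*. The chain is layered: the source has depth $0$, each edge increases the depth by one, and the junctions are the individuals whose depth is a multiple of $b$.

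With inverse roles, a hypothesis can move back and forth in a chain. The next lemma shows that it still commits to one string per test, independently of the tests. In a *walk*, the letter $r^-$ traverses an $r$-edge backwards.

**Lemma 1.** *From $g,b,T$ in unary and a word $w$ over $\{r_0,r_1,r_0^-,r_1^-\}$, one can compute in polynomial time strings $x^1,\dots,x^T\in\{0,1\}^{gb}$ with the following property. For all tests $\theta_1,\dots,\theta_T$, if $w$ labels a walk from the source to the sink of their chain, then $\theta_t$ accepts $x^t$ for every $t$.*

*Proof.* The depth of such a walk after any number of steps is determined by $w$ alone. If the final depth is not $Tgb$, there is no such walk and we return arbitrary strings.

Otherwise fix $t$ and measure depth relative to the entry of $\mathcal D_{\theta_t}$. Let $\tau_{g+1}$ be the first time at which the depth is $gb$. For $1\le i\le g$, let $\tau_i$ be the last time before $\tau_{g+1}$ at which the depth is $(i-1)b$. Then $\tau_1<\dots<\tau_{g+1}$. Define the $j$-th bit of $x_i$ as the index of the letter with which depth $(i-1)b+j$ is first reached after $\tau_i$. Put $x^t=x_1\cdots x_g$.

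Now take a walk from source to sink labeled $w$, and let $J_i$ be the junction visited at time $\tau_i$. Thus $J_1$ is the entry and $J_{g+1}$ is the exit. At time $\tau_i$, the walk enters a lane that starts at $J_i$. It does not return to $J_i$ before $\tau_{g+1}$, so it stays in this lane until it reaches the other end. Hence the lane spells $x_i$.

Let $i<g$. Strictly between $\tau_i$ and $\tau_{g+1}$, the depth lies strictly between $(i-1)b$ and $gb$. In this part of $\mathcal D_{\theta_t}$, distinct tuples of length $i$ lie in distinct connected components. Therefore $J_{i+1}=(J_i,h_i(x_i))$. For $i=g$, the existence of the lane gives $(J_g,h_g(x_g))\in F$. So $\theta_t$ accepts $x^t$. ∎

Let $X\subseteq\{0,1\}^{gb}$. A distribution $\mu$ on tests *checks $X$ with error $\eta$* if every string in $X$ is accepted with probability $1$ and every other string with probability at most $\eta$. Choose $T$ and $\lambda$ with $\eta^T\le2^{-\lambda}$. We draw labeled examples as follows.

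1. Draw $T$ independent tests from $\mu$. Let $\mathcal D$ consist of two disjoint copies of their chain, with $e^+$ and $e^-$ denoting the copies of an individual $e$. Add $A(\mathit{sink}^+)$, and $\top(a)$ for all individuals $a$.
2. Prefix all individual names with one uniformly random *tag* from $\{0,1\}^\lambda$.
3. With probability $1/2$ each, return $(\mathcal D,\mathit{source}^+)$ labeled positive or $(\mathcal D,\mathit{source}^-)$ labeled negative.

For every $x\in X$, these labels agree with the path concept of the $T$-fold repetition of $x$, which has size $O(Tgb)$. Drawing the examples requires no knowledge of such an $x$.

**Lemma 2.** *From an $\mathcal H$-concept $C$, one can compute in time polynomial in $\|C\|+Tgb$ a list of strings that contains an element of $X$ whenever $C$ has error less than $1/2-\|C\|\cdot2^{-\lambda}$.*

*Proof.* Consider the paths in the syntax tree of $C$ that lead from the root to an occurrence of $A$ and on which all number restrictions use $r_0$, $r_1$ or their inverses. The sequence of these roles is a *branch word* of $C$. There are at most $\|C\|$ branch words. The list consists of the strings that Lemma 1 produces for them. Suppose that none of these strings is in $X$.

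Say that a concept *separates* $e$ if it holds at exactly one of $e^+$ and $e^-$. Assume that no individual name in $C$ starts with the tag of $\mathcal D$. We claim that every subconcept that separates $e$ has a branch word labeling a walk from $e$ to the sink. The proof is by induction.

- The concept name $A$ separates only the sink.
- Other concept names, nominals, and $\mathsf{Self}$-concepts are constant on $\mathcal D$ and separate nothing. The same holds for number restrictions over the universal role or over role names that do not occur in $\mathcal D$, and their inverses.
- If $f(C_1,\dots,C_n)$ separates $e$, then so does some $C_i$.
- If $(\bowtie k\ R.C')$ with $R\in\{r_0,r_1,r_0^-,r_1^-\}$ separates $e$, then the counts at $e^+$ and $e^-$ differ. Hence $C'$ separates an $R$-successor of $e$.

By Lemma 1 and the independence of the tests, a fixed branch word labels a walk from source to sink with probability at most $\eta^T\le2^{-\lambda}$. Some name in $C$ starts with the tag with probability at most $\|C\|2^{-\lambda}$. Thus $C$ separates the source with probability at most $2\|C\|2^{-\lambda}$. Whenever it does not, it mislabels one of two equally likely examples. Its error is therefore at least $1/2-\|C\|2^{-\lambda}$. ∎

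A weak learner with budget $M$ returns a concept of size at most $M$. Lemma 2 thus gives:

$(\ast)$ If $X\ne\emptyset$ and $M^2<2^\lambda$, then with probability at least $1/2$ the list computed from the learner's output contains an element of $X$.

*Proof of Theorem 1.* From 1 to 2. Concepts of $\mathcal H$ can be evaluated in polynomial time, so finding a fitting $\mathcal L$-concept over $\Sigma$ of size at most $s_Q$ is an NP search problem. If NP = RP, it can be solved in polynomial time with failure probability $\delta/2$. It remains to apply the Occam bound with confidence $1-\delta/2$.

From 2 to 3. If $\mathcal L$ has existential restrictions, run its learner with $\epsilon=\delta=1/4$. If it has universal restrictions, first complement $A$ in every example and flip the labels. This turns the target into $\forall r_{w_1}.\cdots\forall r_{w_\ell}.A$. In the returned hypothesis, replace $A$ by $\neg A$ and negate the result.

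From 3 to 1. Let $\varphi$ be a 3CNF formula with $m$ clauses and $g\le3m$ variables. Put $b=1$ and let $X$ be the set of satisfying assignments. To draw a test, choose a clause uniformly at random. Let $h_i$ be the identity if the $i$-th variable occurs in it, let $h_i$ map to a one-element set otherwise, and let $F$ express that the clause is satisfied. These tests have width at most $8$ and check $X$ with error $1-1/m$.

Take $T=m^2$ and $\lambda=m$. Then $s_Q$, $s_E$ and $M$ are polynomial in $m$, so $M^2<2^\lambda$ for large $m$. Run the learner for $M$ steps and accept if the resulting list contains a satisfying assignment. This never accepts an unsatisfiable formula. By $(\ast)$, it accepts a satisfiable one with probability at least $1/2$. ∎

For Theorem 2, the target must have size $O(m)$. We achieve this with constantly many tests that have exponentially small error.

*Proof of Theorem 2.* Assume a weak learner with budget $2^{o(s_Q)}s_E^{\,c}$, where $c\ge1$ is an integer. Fix a constant $g$. Let $\varphi$ have $m$ clauses of three literals each. By repeating clauses we may assume that $g$ divides $m$. Put $b=3m/g$.

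A string $x\in\{0,1\}^{3m}$ assigns a truth value to every occurrence of a variable, with each piece $x_i$ covering $m/g$ clauses. Let $X$ contain the strings that satisfy all clauses and give equal values to occurrences of the same variable. The latter condition is a homogeneous linear system $\sum_iL_ix_i=0$ over $\mathbb F_2$.

Let $\ell=\lceil b/g\rceil$. To draw a test, choose a uniformly random matrix $H$ over $\mathbb F_2$ with $\ell$ rows. Define $h_i(y)=HL_iy\in\mathbb F_2^\ell$ for those $y$ that satisfy the clauses of piece $i$, and let $F$ contain the tuples with sum $0$. A nonzero vector is mapped to $0$ by $H$ with probability $2^{-\ell}$. These tests therefore check $X$ with error $2^{-\ell}$. Their width is $2^{g\ell}\le2^{b+g}$.

Take $T=(6c+3)g$ and $\lambda=\ell T\ge(6c+3)b$. Since $g$ and $T$ are constants, $s_Q=O(m)$. The examples have size $2^{2b}m^{O(1)}$, so for large $m$ we can take $s_E=2^{3b}$. The budget is then at most $M=2^{(3c+1)b}$, and $M^2<2^\lambda$.

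By $(\ast)$, we decide satisfiability with one-sided error in time $M^{O(1)}=2^{O(cm/g)}$, where the hidden constant does not depend on $g$. For large enough $g$, this contradicts rETH. The second statement follows as in the step from 2 to 3 above. ∎

## 4 Membership and Equivalence Queries

Membership queries defeat the construction above, since a learner can find the target path by deleting edges from a positive example. For $\mathcal{ALC}$, a different construction shows that queries do not remove the hardness.

**Theorem 3.** *Let $\mathcal L$ be a DL that has $\sqcap$, $\sqcup$, $\exists$ and $\forall$.*

1. *$\mathcal L$ is efficiently PAC learnable with membership queries if and only if NP = RP.*
2. *If $\mathcal L$ has a polynomial time exact learner, then P = NP.*

*Both lower bounds hold with a single role name and with hypotheses from $\mathcal H$.*

The reduction has to answer queries about a target whose short description it cannot find. The next lemma provides such a target. Here, $\chi(G)$ is the chromatic number of $G$.

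**Lemma 3.** *From a graph $G$ with $n$ vertices and $T\ge1$ in unary, one can compute in polynomial time a positive and a negative example, with $O(Tn^6)$ assertions over one role name and $O(n)$ concept names, such that:*

1. *the examples are fitted by a concept $q$ of size $O(Tn^2\chi(G)^T)$ that uses only $\sqcap,\sqcup,\exists,\forall$;*
2. *given only $G$ and $T$, one can evaluate $q$ on arbitrary examples in polynomial time;*
3. *every nominal-free $\mathcal H$-concept that fits the examples contains at least $\chi(G)^T$ occurrences of $A$.*

The database stacks $T$ blocks, each with one wire per vertex of $G$. The numbers of successors are chosen so that a single number restriction can transmit information only on an independent set of wires. A parity gadget forces the concept to use all wires. Each block therefore multiplies the size by $\chi(G)$. Appendix A gives the proof.

*Proof of Theorem 3.* The upper bound follows from Theorem 1. For the lower bounds, we use that for every $\gamma>0$ it is NP-hard to distinguish $n$-vertex graphs with $\chi(G)\le n^\gamma$ from those with $\chi(G)\ge n^{1-\gamma}$ [Zuckerman, 2007].

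Let the learner run in time $(|\Sigma|+s_Q+s_E)^c$ for an integer $c\geq 1$. In the PAC case we fix $\epsilon=\delta=1/4$, and in the exact case $s_E$ bounds the counterexamples. Put $T=8c+2$ and $\gamma=1/T$. We use the two examples of Lemma 3 with their individual names prefixed by tags from $\{0,1\}^n$, so $s_E=O(n^7)$. If $\chi(G)\le n^\gamma$, then $q$ has size at most $s_Q=O(n^3)$, and for large $n$ the learner stops within $n^{8c}$ steps.

Call a hypothesis *good* if it fits both examples after its nominals are replaced by $\bot$. We simulate the learner for $n^{8c}$ steps, answering membership queries by Point 2 of the lemma, and accept if it proposes or returns a good hypothesis.

- A request for a random example is answered by one of the two examples, chosen uniformly and given a random tag.
- An equivalence query that is not good is answered by an example witnessing this, with a tag that starts no name in the hypothesis.

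If $\chi(G)\ge n^{1-\gamma}$, a good hypothesis has size at least $n^{T-1}>n^{8c}$, so we never accept.

If $\chi(G)\le n^\gamma$, all answers are correct for the target $q$. An exact learner then produces a hypothesis equivalent to $q$, which is good. A hypothesis that is not good has error at least $(1-n^{8c}2^{-n})/2>1/4$, so a PAC learner returns a good one with probability at least $3/4$. ∎

## 5 Conjunctive Queries

A *conjunctive query* (CQ) is an existentially quantified conjunction of atoms, here with one free variable. A *UCQ* is a disjunction of CQs. Size-restricted fitting for CQs is $\Sigma_2^p$-complete [Gottlob et al., 1999]. This leaves open whether some other PAC learner could manage with a SAT solver. Allowing UCQs as hypotheses looks promising, since the union of the positive examples fits whenever any UCQ does. The product argument of Section 3 rules out both possibilities.

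**Theorem 4.** *CQs are efficiently PAC learnable by an algorithm with a SAT oracle if and only if $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. The same holds for UCQs, and for learning CQs with UCQs as hypotheses.*

By the relativized Karp–Lipton theorem, this inclusion collapses the polynomial hierarchy to its third level. The proof is in Appendix B.

## 6 Shared Subconcepts

Our lower bounds concern the language in which the learner answers. An unrestricted program predicts the labels of Section 3 by testing whether $A$ is reachable. It is natural to ask whether NP-hardness extends to *shared* concepts, which are represented as directed acyclic graphs so that a subconcept can be used under several quantifiers. We show that this is the same as asking about unrestricted programs.

**Theorem 5.** *Fix a finite signature and a class $\mathcal L$ of $\mathcal{ALC}$-concepts. Then $\mathcal L$ is efficiently PAC learnable with shared $\mathcal{ALC}$-concepts as hypotheses if and only if it is efficiently PAC learnable with hypotheses that are arbitrary Boolean circuits reading the encoding of the example.*

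The proof is in Appendix C. Extending Theorem 1 to shared hypotheses would thus base the hardness of representation-independent learning on NP ≠ RP. Applebaum et al. [2008] showed that several standard kinds of reductions cannot do this unless the polynomial hierarchy collapses.

## 7 Conclusion and Future Work

For every quantified DL up to the class expressions of OWL 2, a SAT solver is both sufficient and necessary for PAC learning, and under rETH bounded fitting has essentially optimal running time. From $\mathcal{ALC}$ upwards, NP-hardness survives membership and equivalence queries. For CQs and UCQs, a SAT solver is not sufficient unless the polynomial hierarchy collapses.

The target in Theorem 3 uses both quantifiers, and we do not know whether $\mathcal{ELU}$ with membership queries is NP-hard to learn by $\mathcal H$. Our proofs also do not cover regular role expressions, fixpoints, or the open-world reading of expressive hypotheses. It would be interesting to know for which of these the analogue of Theorem 1 can be proved, and for which the analogue of Theorem 5.

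## References

- M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.* 74(1), 2008.
- D. Angluin. Queries and concept learning. *Mach. Learn.* 2(4), 1988.
- D. Angluin, M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.* 50(2), 1995.
- B. Applebaum, B. Barak, D. Xiao. On basing lower-bounds for learning on worst-case assumptions. *FOCS*, 2008.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inf. Process. Lett.* 24(6), 1987.
- L. Bühmann, J. Lehmann, P. Westphal. DL-Learner: A framework for inductive learning on the Semantic Web. *J. Web Semant.* 39, 2016.
- J. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12(4), 1992.
- B. ten Cate, M. Funk, J. C. Jung, C. Lutz. SAT-based PAC learning of description logic concepts. *IJCAI*, 2023.
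- B. ten Cate, M. Funk, J. C. Jung, C. Lutz. On the non-efficient PAC learnability of conjunctive queries. *Inf. Process. Lett.* 183, 2024.
- B. Cavalar, S. F. de Rezende, M. Gray, R. Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331, 2026.
- W. Cohen. The dual DFA learning problem. *COLT*, 1996.
- V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *J. Comput. Syst. Sci.* 75(1), 2009.
- S. Figueira, D. Gorín. On the size of shortest modal descriptions. *Advances in Modal Logic*, 2010.
- M. Funk, J. C. Jung, C. Lutz. Actively learning concepts and conjunctive queries under $\mathcal{EL}^r$-ontologies. *IJCAI*, 2021.
- M. Funk, J. C. Jung, T. Voellmer. SAT-based bounded fitting for the description logic $\mathcal{ALC}$. arXiv:2507.21752, 2025.
- M. Funk, J. C. Jung, T. Voellmer. Bounded fitting for expressive description logics. arXiv:2605.07452, 2026.
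- G. Gottlob, N. Leone, F. Scarcello. On the complexity of some inductive logic programming problems. *New Gener. Comput.* 17(1), 1999.
- S. Heindorf et al. EvoLearner: Learning description logics with evolutionary algorithms. *WWW*, 2022.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4), 2001.
- W. Kautz, R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory* 10(4), 1964.
- M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM* 41(1), 1994.
- J.-U. Kietz. Some lower bounds for the computational complexity of inductive logic programming. *ECML*, 1993.
- J. Martens, J. F. Groote. Computing minimal distinguishing Hennessy-Milner formulas is NP-hard, but variants are tractable. *CONCUR*, 2023.
- M. Otto. Bisimulation-invariant PTIME and higher-dimensional $\mu$-calculus. *Theor. Comput. Sci.* 224, 1999.
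- L. Pitt, L. Valiant. Computational limitations on learning from examples. *J. ACM* 35(4), 1988.
- L. Valiant. A theory of the learnable. *Commun. ACM* 27(11), 1984.
- D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.* 3, 2007.

## A Proof of Lemma 3

By adding isolated vertices, we may assume that $G$ has vertex set $V=\{1,\dots,N\}$, where $N=2^d\le2n$ and $d\ge1$. Write $\chi=\chi(G)$ and put $k_v=2(2N^2+v)$ for $v\in V$. These numbers are even and satisfy

$$k_vj=k_wj'\ \text{ with }\ 1\le j,j'\le2N\quad\Longrightarrow\quad v=w. \tag{1}$$

Indeed, the equation gives $2N^2(j-j')=wj'-vj$. The right-hand side has absolute value less than $2N^2$, so $j=j'$ and $v=w$.

**The examples.** We first define a directed graph $\mathcal G$ with weighted edges. Weights are $1$ unless stated otherwise, and superscripts range over $\{0,1\}$. Start with nodes $p_0^0,p_0^1$ and label $p_0^0$ with $A$. For $t=1,\dots,T$, add *block* $t$ with the following fresh nodes.

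- For $v\in V$, a node $y_v^\beta$ labeled $B_v$, with an edge to $p_{t-1}^\beta$.
- For $v\in V$, a node $x_v^\beta$ labeled $B_v$, with an edge to $y_v^\beta$. For every neighbor $w$ of $v$ in $G$, it also has edges of weight $k_v$ to both $y_w^0$ and $y_w^1$.
- A parity gadget in the style of Cai et al. [1992]. Take a complete binary tree with leaves $V$ and write $z_v^\beta$ for $x_v^\beta$. For each inner vertex $\nu$ with children $\mu,\mu'$, add nodes $m_\nu^{\beta\beta'}$ with edges to $z_\mu^\beta$ and $z_{\mu'}^{\beta'}$. Also add nodes $z_\nu^\alpha$ with edges to the two $m_\nu^{\beta\beta'}$ with $\beta\oplus\beta'=\alpha$.

Write $p_t^\beta$ for the node $z^\beta_{\mathit{root}}$ of block $t$. The graph is layered: $p_0^0,p_0^1$ have *height* $0$, and every edge decreases the height by one.

Let $K=6N^2\ge\max_vk_v$. The database $\mathcal D$ has individuals $(e,i)$ for $e$ a node of $\mathcal G$ and $i\in\mathbb Z_K$, carrying the label of $e$. An edge of weight $k$ from $e$ to $e'$ gives the assertions $r((e,i),(e',i+j))$ for all $i$ and $0\le j<k$. There are $O(TN^6)$ assertions. The positive example is $(\mathcal D,(p_T^0,0))$ and the negative example is $(\mathcal D,(p_T^1,0))$.

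The shift $(e,i)\mapsto(e,i+1)$ is an automorphism of $\mathcal D$. Nominal-free concepts can therefore be evaluated directly on $\mathcal G$, counting successors and predecessors with their weights.

**Point 1.** Let $\mathcal I$ be a partition of $V$ into $\chi$ independent sets, and write $B_I=\bigsqcup_{v\in I}B_v$. Let $Z$ be the disjunction of all $B_v\sqcap\exists r.B_w$ with $v\ne w$ non-adjacent, omitted below if there are none. Define $q_0=A$ and

$$q_t=(\exists r.\forall r.)^d\Big(Z\sqcup\bigsqcup_{I\in\mathcal I}\big(B_I\sqcap\exists r.(B_I\sqcap\exists r.q_{t-1})\big)\Big),$$

and let $q=q_T$. Since $\|q_t\|\le\chi\|q_{t-1}\|+O(N^2)$, we have $\|q\|=O(TN^2\chi^T)$.

We show by induction that $q_t$ holds at $p_t^\beta$ iff $\beta=0$. This is clear for $t=0$. In block $t$, the concept $Z$ is false at $x_v^\beta$. If $v\in I$, the only successor of $x_v^\beta$ that satisfies $B_I$ is $y_v^\beta$, because $I$ is independent. So the concept in large parentheses holds at $x_v^\beta$ iff $\beta=0$. Each prefix $\exists r.\forall r.$ carries this property one level up the binary tree.

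**Point 2.** By distributivity, the disjunct for $I$ is equivalent to the disjunction of all $B_v\sqcap\exists r.(B_w\sqcap\exists r.q_{t-1})$ with $v,w\in I$. The terms with $v\ne w$ imply $Z$. Hence, on all databases, $q_t$ is equivalent to

$$(\exists r.\forall r.)^d\Big(Z\sqcup\bigsqcup_{v\in V}\big(B_v\sqcap\exists r.(B_v\sqcap\exists r.q_{t-1})\big)\Big).$$

We can thus compute the extensions of $q_0,\dots,q_T$ in turn without knowing $\mathcal I$.

**Point 3.** $\mathsf{Self}$-concepts and number restrictions over roles other than $r$ and $r^-$ are constant on $\mathcal D$. We replace them by $\top$ or $\bot$, which adds no occurrence of $A$. A *$t$-pair* is the pair $p_t^0,p_t^1$ or, if $t<T$, a pair $y_v^0,y_v^1$ of block $t+1$. A concept *separates* a pair if it holds at exactly one member. It suffices to prove the following.

*Claim.* A concept $C$ of this restricted form that separates a $t$-pair contains at least $\chi^t$ occurrences of $A$.

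We use the symmetries of $\mathcal G$. For $S\subseteq V$, let $f_\nu$ be the parity of the number of leaves from $S$ in the subtree rooted at $\nu$. *Flipping $S$* in a block maps $z_\nu^\beta$ to $z_\nu^{\beta\oplus f_\nu}$ and $m_\nu^{\beta\beta'}$ to $m_\nu^{\beta\oplus f_\mu,\,\beta'\oplus f_{\mu'}}$. This preserves the edges of the parity gadget.

Let $\pi_t$ swap the members of every $t$-pair and, if $t<T$, flip $V$ in block $t+1$. As $N$ is even, this fixes $p_{t+1}^0$ and $p_{t+1}^1$, and we let $\pi_t$ be the identity on all higher nodes. Then $\pi_t$ preserves the weighted edges and the labels $B_v$ among all nodes at or above the height of $p_t^0$.

We prove the claim by induction on $t$. The map $\pi_0$ preserves all of $\mathcal G$ except the label $A$, which settles $t=0$.

Let $t\ge1$ and let $h$ be the height of the nodes $x_v^\beta$ of block $t$. Assign a height to each occurrence of a subconcept of $C$. The root gets the height of the separated pair, which exceeds $h$. Arguments of Boolean connectives keep the height. The height decreases by one for the argument of a restriction over $r$ and increases by one for the argument of a restriction over $r^-$.

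A *gate* is an outermost occurrence among those of height $h$ that have the form $(\bowtie k\ r.D)$. Distinct gates occupy disjoint parts of $C$, and every occurrence that is not properly inside a gate has height at least $h$. For a gate $\Gamma$, let $I(\Gamma)$ be the set of all $v$ such that $\Gamma$ separates $x_v^0,x_v^1$ in block $t$.

*(a) Every $v\in V$ belongs to some $I(\Gamma)$.* Suppose that $v$ does not. Flipping $\{v\}$ in block $t$ swaps $p_t^0$ and $p_t^1$. Together with $\pi_t$, it forms an automorphism $\pi$ of the part of $\mathcal G$ of height at least $h$.

We show that for every occurrence not properly inside a gate, its truth values on the nodes of its height are invariant under $\pi$. For gates, this holds by the choice of $v$. It is clear for concept names and is preserved by Boolean connectives. Every remaining number restriction counts nodes of height at least $h$, so invariance is inherited from its argument. Since $\pi$ swaps the members of every $t$-pair, $C$ does not separate the given pair, a contradiction.

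*(b) For every gate $\Gamma=(\bowtie k\ r.D)$, the set $I(\Gamma)$ is independent. If it is nonempty, then $D$ separates a $(t-1)$-pair.* Let $j_v\le2N$ be the number of nodes $y_w^\beta$ of block $t$ that satisfy $D$ and have $w$ adjacent to $v$. The weighted number of successors of $x_v^\beta$ that satisfy $D$ is $k_vj_v+1$ if $y_v^\beta$ satisfies $D$, and $k_vj_v$ otherwise.

Thus $v\in I(\Gamma)$ implies that $D$ separates $y_v^0,y_v^1$ and that $k\in\{k_vj_v,\,k_vj_v+1\}$. Since $k_v$ is even, the latter means $k_vj_v=2\lfloor k/2\rfloor$.

- If $k\ge2$, then $I(\Gamma)$ has at most one element by (1).
- If $k\le1$, then $j_v=0$ for every $v\in I(\Gamma)$. A neighbor $w\in I(\Gamma)$ would contribute one of $y_w^0,y_w^1$ to $j_v$, so there is none.

By (a) and (b), at least $\chi$ gates have nonempty $I(\Gamma)$. By the induction hypothesis, each of them contains at least $\chi^{t-1}$ occurrences of $A$. ∎

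## B Proof of Theorem 4

Finding a fitting CQ or UCQ of size at most $s_Q$ is a $\Sigma_2^p$ search problem. If $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, it can be solved by prefix search in randomized polynomial time with a SAT oracle, and the Occam bound applies.

For the converse, it suffices to consider a learner for CQs that returns UCQs. We reduce from the $\Sigma_2^p$-complete problem of deciding, for a 3CNF formula $\varphi(x_1,\dots,x_n,\bar y)$, whether some assignment $\alpha$ to $x_1,\dots,x_n$ makes $\varphi(\alpha,\bar y)$ unsatisfiable. We view CQs as databases, so that a CQ holds in an example iff it maps to it homomorphically.

**The examples.** Let $\mathcal Q$ be the database whose individuals are the clauses and variables of $\varphi$. It contains $r_{c,v}(c,v)$ whenever variable $v$ occurs in clause $c$, and both $X_i^0(x_i)$ and $X_i^1(x_i)$ for every $i$. For a partial assignment $\alpha$ to $x_1,\dots,x_n$, obtain $\mathcal Q_\alpha$ by deleting $X_i^{1-\alpha(x_i)}(x_i)$ wherever $\alpha(x_i)$ is defined.

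The database $\mathcal S$ has individuals $(v,\beta)$ with $\beta\in\{0,1\}$, and $(c,\sigma)$ with $\sigma$ a satisfying assignment to the variables of clause $c$. Its assertions are all $r_{c,v}((c,\sigma),(v,\sigma(v)))$ and all $X_i^\beta((x_i,\beta))$. For total $\alpha$, the database $\mathcal Q_\alpha$ maps to $\mathcal S$ iff $\varphi(\alpha,\bar y)$ is satisfiable.

Let $T=n\|\varphi\|$. Take $T$ disjoint copies of the signature, indicated by superscripts. With probability $1/2$, we draw $i_1,\dots,i_T\in\{1,\dots,n\}$ independently and uniformly, and return the positive example

$$\biguplus_{t=1}^T\big(\mathcal Q^t_{x_{i_t}\mapsto0}\uplus\mathcal Q^t_{x_{i_t}\mapsto1}\big).$$

Otherwise we draw $t$ uniformly and return the negative example

$$\mathcal N_t=\mathcal S^t\uplus\biguplus_{t'\ne t}\mathcal Q^{t'}.$$

Every example also contains $B(a)$ for a fresh concept name $B$ and a fresh individual $a$, which is its distinguished individual.

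Run the learner, cut off at its time bound, with $\delta=1/10$ and $\epsilon=1/(20T)$. Accept if its hypothesis is false on all $\mathcal N_t$ and true on a freshly drawn positive example. This can be checked with the SAT oracle.

**Yes-instances.** Let $\varphi(\alpha,\bar y)$ be unsatisfiable. Then the labels agree with the CQ $\{B(a)\}\uplus\biguplus_t\mathcal Q_\alpha^t$ with free variable $a$. Its size is polynomial and independent of $\alpha$, and we use it as $s_Q$. A hypothesis of error at most $\epsilon$ is correct on every $\mathcal N_t$ and on a random positive example with probability at least $9/10$. We thus accept with probability at least $0.81$.

**No-instances.** Assume that $\varphi(\alpha,\bar y)$ is satisfiable for all $\alpha$. Let $p$ be a disjunct of the hypothesis that is false on all $\mathcal N_t$ and true on some positive example. Then $p$ maps to $\{B(a)\}\uplus\biguplus_t\mathcal Q^t$, with its free variable sent to $a$.

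Fix $t$. Since $p$ is false on $\mathcal N_t$, some connected component $p'$ of $p$ maps to $\mathcal Q^t$ but not to $\mathcal S^t$. If $p'$ used at most one of $X_i^0,X_i^1$ from the $t$-th signature for each $i$, it would map to $\mathcal Q^t_\alpha$ for some total $\alpha$, and hence to $\mathcal S^t$. So $p'$ uses both names for some $i$. As $p'$ is connected, $p$ is false on every positive example with $i_t=i$.

This holds for every $t$. Therefore $p$ is true on a random positive example with probability at most $(1-1/n)^T\le e^{-\|\varphi\|}$. The hypothesis has polynomially many disjuncts, so the acceptance probability tends to $0$. ∎

## C Proof of Theorem 5

Shared concepts can be evaluated in polynomial time, which gives one direction. For the other, we compute a canonical form of the example inside a shared concept. Canonization modulo bisimulation follows Otto [1999], and the recovery of a set from disjunctions is in the spirit of superimposed codes [Kautz and Singleton, 1964].

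Let $n=s_E$ and $d=s_Q$. Examples have at most $n$ individuals and the target has quantifier depth at most $d$.

**Canonical forms.** The *$0$-type* of an individual $a$ is its set of concept names. Its *$(i+1)$-type* consists of its $0$-type and, for each role name $r$, the set of $i$-types of its $r$-successors. The $i$-type determines which $\mathcal{ALC}$-concepts of depth at most $i$ hold at $a$.

For $i\le d$, define an example $U_i(a)$. For each $j\le i$, its individuals on level $j$ are the $j$-types of the individuals reachable from $a$ in exactly $i-j$ steps. Each type has the concept names and the successors that it lists. The distinguished individual is the one on level $i$, and it has the same $i$-type as $a$. There are at most $n(d+1)$ individuals.

Number them level by level, sorting by concept names and by the numbers of the successors. This gives an encoding $\mathsf{code}_i(a)$ of $U_i(a)$, padded to a length $\ell$ that is polynomial in $n$ and $d$. We can compute $\mathsf{code}_{i+1}(a)$ in polynomial time from the $0$-type of $a$ and the sets

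$$S_r(a)=\{\mathsf{code}_i(b)\mid r(a,b)\in\mathcal D\}.$$

To do so, place the encoded examples below a new root, merge equal types bottom-up, and sort.

*Claim.* One can construct in polynomial time shared $\mathcal{ALC}$-concepts $C_{i,j}$, for $i\le d$ and $j\le\ell$, such that in every database with at most $n$ individuals, $C_{i,j}$ holds at $a$ iff bit $j$ of $\mathsf{code}_i(a)$ is $1$.

A polynomial time function of the truth values of given concepts is computed by a Boolean circuit of polynomial size, and hence by a shared concept. This settles $i=0$. For the step from $i$ to $i+1$, it suffices to recover each $S_r(a)$ from the truth values at $a$ of polynomially many concepts.

View codes as integers below $2^\ell$. For each prime $p$ among the first $n\ell$ primes, each residue $\rho<p$, each $j\le\ell$ and each $\beta\in\{0,1\}$, form the concept

$$\exists r.\big(\,\mathsf{code}_i\equiv\rho\ (\mathrm{mod}\ p)\ \text{ and bit } j\text{ of }\mathsf{code}_i\text{ is }\beta\,\big),$$

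whose argument is a circuit over $C_{i,1},\dots,C_{i,\ell}$. Call $(p,\rho)$ *clean* at $a$ if, for each $j$, this concept holds at $a$ for exactly one $\beta$. This is the case iff exactly one element of $S_r(a)$ is congruent to $\rho$ modulo $p$. The values $\beta$ then spell that element.

Every $c\in S_r(a)$ is found in this way. The product of $|c-c'|$ over the other $c'\in S_r(a)$ is a positive integer below $2^{n\ell}$. It has fewer than $n\ell$ prime divisors, so one of our primes $p$ does not divide it, and $(p,\,c\bmod p)$ is clean. Each step adds polynomially many nodes to the shared representation, which proves the claim.

**The learner.** Replace every drawn example $(\mathcal D,a)$ by $U_d(a)$, which has polynomial size and the same label. Run the given learner on these examples. Its output is a circuit that we may view as reading $\mathsf{code}_d(a)$. Substituting $C_{d,1},\dots,C_{d,\ell}$ for its inputs gives a shared $\mathcal{ALC}$-concept with the same error. ∎
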